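# Sharp Limits on the Contraction Rate of Sparse Inhibition under Symmetric Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse inhibition can stop a network of rhythmic Dynamic Movement Primitives (DMPs) because diffusive coupling, together with a contracting vector field at a few nodes, forms a contracting system. This paper asks whether that system can contract faster than it would if the inhibited nodes were held fixed. It can, and we determine the largest speedup. For symmetric positive definite coupling gains and $p$ autonomous inhibitors on $\mathbb R^n$, $n\ge2$, each contracting in the identity metric, the supremum of the speedup over networks, inhibitors and contraction metrics is exactly $\big(4^q/\binom{2q}{q}\big)^2$, where $q=p\lfloor n/2\rfloor$. For scalar gains and one inhibited node, the supremum is 2 when $n$ is even, and there is no speedup when $n$ is odd. The upper bounds follow from a new inequality for matrices whose skew-Hermitian part has low rank. They are applied to Andronov-Hopf networks with scalar gains and rotation-equivariant inhibitors.

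## 1. Introduction

Rhythmic motor behavior in animals and robots is often modeled by a network of coupled oscillators that is steered through a few inputs. Rhythmic DMPs (Ijspeert et al., 2013) put this architecture to use in robotics. One of the most basic commands for such a network is to stop. Wensing and Slotine (2016) showed that this command can be delivered at a single node. Their argument splits the network into the uncoupled oscillators and an *inhibition field*, made of the coupling and a contracting vector field at that node. The inhibition field is contracting, and it overcomes the oscillators when its contraction rate is large enough.

How large can this rate be for a given coupling? An infinitely strong inhibitor clamps its node, and the rest of the network then relaxes at a rate $\nu$, the smallest eigenvalue of the grounded Laplacian. Pinning control (Chen et al., 2007) uses $\nu$ as its measure of what a set of controlled nodes can achieve, and this eigenvalue has been studied in detail (Pirani and Sundaram, 2016; Liu et al., 2018). It is indeed an upper limit for symmetric feedback gains, and for any analysis in the identity metric. Sparse inhibition, however, admits inhibitors that rotate the state as well as damp it, and contraction may be measured in any metric.

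Rotation is known to accelerate convergence (Hwang et al., 1993; Lelièvre et al., 2013). A skew-symmetric term acting on all states can bring the decay rate of a linear system arbitrarily close to the mean of its modal decay rates (Crauel et al., 2007). In a large network, this mean can exceed $\nu$ by an arbitrarily large factor. To our knowledge, it has not been asked how much of this acceleration remains when rotation is confined to the inhibited nodes.

The main contribution of this paper is an exact answer for symmetric coupling gains. It is expressed through the partial Wallis products
$$
W(q)=\prod_{j=1}^q\frac{2j}{2j-1}=\frac{4^q}{\binom{2q}{q}},\qquad W(0)=1 .
$$
With $p$ inhibited nodes of dimension $n\ge2$, autonomous inhibitors that contract in the identity metric can beat the clamp by a factor of at most $W(p\lfloor n/2\rfloor)^2$. This holds for networks of every size, and the factor cannot be lowered. It equals 4 for one planar node and $64/9$ for two, and $W(q)^2\sim\pi q$ for large $q$. With scalar gains and one planar inhibited node, the sharp factor is 2.

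Section 2 sets up the problem. Section 3 states the main results and proves the upper bounds, and Section 4 builds networks that approach them. Section 5 treats Andronov-Hopf oscillators, and Section 6 discusses what remains open. The underlying matrix inequality is proved in the Appendix.

## 2. Sparsely-Inhibited Networks

### 2.1 Coupling and Inhibition

Consider $N$ nodes with states $x_j\in\mathbb R^n$, $n\ge2$, on a connected undirected graph. Each edge carries a gain $K_{jl}=K_{lj}=K_{jl}^T>0$. The block Laplacian $L$ is the symmetric matrix with
$$
x^TLx=\sum_{\text{edges }\{j,l\}}(x_j-x_l)^TK_{jl}(x_j-x_l).
$$
The gains are *scalar* if each $K_{jl}$ is a multiple of the identity. For any square matrix $A$, we write $A_s=\frac12(A+A^*)$, and we let $r(A)$ be the smallest real part of an eigenvalue of $A$.

Nodes $1,\dots,p$ are inhibited, with $1\le p<N$. An *inhibitor* is a smooth autonomous vector field $g_j$ on $\mathbb R^n$ that is contracting in the identity metric, so that $(\partial g_j/\partial x_j)_s$ is uniformly negative definite. The inhibition field is
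$$
f_{\rm inh}(x)=-Lx+\big(g_1(x_1),\dots,g_p(x_p),0,\dots,0\big). \tag{1}
$$
As observed by Wensing and Slotine (2016), connectivity makes (1) contracting in the identity metric. It therefore has a unique equilibrium $x^\star$. Its Jacobian there is $-A$, where
$$
A=L+B,\qquad B=\operatorname{diag}(G_1,\dots,G_p,0,\dots,0),\qquad G_j=-\frac{\partial g_j}{\partial x_j}(x_j^\star), \tag{2}
$$
and $A_s>0$.

### 2.2 Inhibited and Clamped Rates

The grounded Laplacian $L_g$ is obtained from $L$ by deleting the rows and columns of the inhibited nodes. If those nodes are held fixed, the remaining differential dynamics are $\delta\dot x=-L_g\,\delta x$. We compare
$$
r=r(A)\qquad\text{and}\qquad \nu=\lambda_{\min}(L_g)>0 .
$$

Recall that a system with Jacobian $J$ is contracting with rate $\lambda$ in a uniformly positive definite metric $M(t,x)$ if $\dot M+J^TM+MJ\le-2\lambda M$ (Lohmiller and Slotine, 1998). The following standard facts show that $r/\nu$ is the speedup of interest.

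**Proposition 1.** *Every contraction rate of (1), in any metric, is at most $r$. For linear inhibitors, every positive rate below $r$ is attained on $\mathbb R^{nN}$ in a constant metric. Rates in the identity metric are at most $\nu$, and $r\le\nu$ if every $G_j$ is symmetric.*

**Proof.** Along the constant solution $x^\star$, contraction with rate $\lambda$ makes every solution of $\delta\dot x=-A\,\delta x$ decay as $O(e^{-\lambda t})$. Thus $\lambda\le r$. For linear inhibitors and $\lambda<r$, the Lyapunov equation for the Hurwitz matrix $\lambda I-A$ supplies a metric. The last two claims hold because $L_g$ is a principal submatrix of $A_s$, so that $\lambda_{\min}(A_s)\le\nu$. ∎

## 3. Contraction Rates Beyond the Clamp

### 3.1 A Matrix Inequality

We say that a complex square matrix $T$ has *skew inertia* $(q_+,q_-)$ if the Hermitian matrix $(T-T^*)/(2i)$ has $q_+$ positive and $q_-$ negative eigenvalues. The spectral radius of $T$ is denoted $\operatorname{spr}(T)$.

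**Theorem 1.** *If $T_s>0$ and $T$ has skew inertia $(q_+,q_-)$, then*
$$
\lambda_{\max}(T_s)\le W(q_+)\,W(q_-)\,\operatorname{spr}(T).
$$

**Proof.** See Appendix A. ∎

The bound depends neither on the dimension of $T$ nor on the magnitude of its skew-Hermitian part. We apply it to the inverse of the network matrix.

**Proposition 2.** *Let*
$$
A=\begin{bmatrix}A_{11}&C^*\\ C&L_g\end{bmatrix}
$$
*be a complex matrix with $L_g$ Hermitian, $A_s>0$, and skew inertia $(q_+,q_-)$. Then $A$ has an eigenvalue of modulus at most $W(q_+)W(q_-)\lambda_{\min}(L_g)$.*

**Proof.** Let $T=A^{-1}$. Since $T\pm T^*=T(A^*\pm A)T^*$, we have $T_s>0$, and $T$ has skew inertia $(q_-,q_+)$. Block inversion gives
$$
T=\begin{bmatrix}0&0\\0&L_g^{-1}\end{bmatrix}+U(U^*AU)^{-1}U^*,\qquad U=\begin{bmatrix}I\\-L_g^{-1}C\end{bmatrix}.
$$
The matrix $U^*AU$ has positive definite Hermitian part, and so does its inverse. Hence $T_s\ge\operatorname{diag}(0,L_g^{-1})$. By Theorem 1,
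$$
1/\lambda_{\min}(L_g)\le\lambda_{\max}(T_s)\le W(q_+)W(q_-)\operatorname{spr}(A^{-1}).\qquad∎
$$

### 3.2 Symmetric Matrix Gains

**Theorem 2.** *Consider the networks and inhibitors of Section 2.1.*

*(a) If $B-B^T$ has rank $2q$, then $r\le W(q)^2\nu$.*

*(b) For every $n\ge2$ and $p\ge1$,*
$$
\sup\frac r\nu=W\big(p\lfloor n/2\rfloor\big)^2,
$$
*where the supremum is over networks of all sizes and all inhibitors. It is approached with linear inhibitors.*

**Proof.** The matrix $A-A^T=B-B^T$ is real and skew-symmetric, so $A$ has skew inertia $(q,q)$. Proposition 2 gives (a). Each $G_j-G_j^T$ has rank at most $2\lfloor n/2\rfloor$ and $W$ is increasing, which gives the upper bound in (b). The matching networks are constructed in Section 4.4. ∎

**Remark 1.** For $p=1$, testing $L_g$ on vectors that are equal at all uninhibited nodes gives
$$
r\le W(\lfloor n/2\rfloor)^2\,\frac{\lambda_{\min}\big(\sum_l K_{1l}\big)}{N-1}.
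$$
Thus, if the total gain at the inhibited node is bounded, no choice of inhibitor or metric avoids a rate of order $1/N$ or smaller.

**Remark 2.** Wensing and Slotine (2016) also allow non-symmetric gain matrices. No bound of this kind holds for them. Take two nodes in $\mathbb R^2=\mathbb C$, the gain $\varepsilon+i$, and $g_1(z)=-z$. The clamped rate is $\varepsilon$. At $\varepsilon=0$ we have $A_s=\operatorname{diag}(1,0)$, so an eigenvector with imaginary eigenvalue would vanish at the first node, and then at the second. Hence $r$ has a positive limit as $\varepsilon\to0$.

### 3.3 Scalar Gains

**Theorem 3.** *Suppose that the gains are scalar and $p=1$. If $n$ is odd, then $r\le\nu$. If $n$ is even, then $r\le2\nu$, and the constant 2 is approached by suitable networks with linear inhibitors.*

**Proof.** Here $A=L_0\otimes I+e_1e_1^T\otimes G_1$, where $L_0$ is the scalar Laplacian. Triangularizing $G_1$ shows that the spectrum of $A$ is the union of the spectra of $L_0+\beta e_1e_1^T$ over the eigenvalues $\beta$ of $G_1$. Since $\operatorname{Re}\beta>0$, each of these matrices has positive definite Hermitian part. Its skew inertia satisfies $q_++q_-\le1$, so Proposition 2 gives $r\le2\nu$. If $n$ is odd, some $\beta$ is real, and the same proposition gives $r\le\nu$. Sharpness is proved in Section 4.2. ∎

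## 4. Networks That Approach the Bounds

### 4.1 Linkages

It is convenient to design idealized networks first. A *linkage* consists of nodes $x_j\in\mathbb R^n$ with masses $\mu_j\ge0$, symmetric positive semidefinite gains, matrices $G_1,\dots,G_p$ with $(G_j)_s\ge0$ at the first $p$ nodes, and finitely many constraints of the form
$$
u^T(x_j-x_l)=0 .
$$
Let $\mathcal U$ be the subspace on which the constraints hold. We require that $\sum_j\mu_j|x_j|^2$ be positive definite on $\mathcal U$, and that $\mathcal U$ contain a nonzero vector with $x_1=\dots=x_p=0$.

For a linkage, $r$ is the smallest real part of an eigenvalue of the operator on $\mathcal U$ that represents the bilinear form $x^T(L+B)x'$ in the mass inner product. Likewise, $\nu$ is the minimum of $x^TLx/\sum_j\mu_j|x_j|^2$ over nonzero $x\in\mathcal U$ with $x_1=\dots=x_p=0$.

**Proposition 3.** *The pair $(r,\nu)$ of a linkage is a limit of the pairs of networks from Section 2.1 with linear inhibitors and the same $n$ and $p$. If the linkage has scalar gains and no constraints, these networks can be given scalar gains.*

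**Proof.** We first record a stiff limit. Let $H\ge0$ be symmetric with nonzero kernel, and let $A_1$ be the compression of a matrix $A_0$ to $\ker H$. Then
$$
r(A_0+\kappa H)\to r(A_1)\qquad\text{as }\kappa\to\infty. \tag{3}
$$
Indeed, $\kappa^{-\operatorname{rank}H}\det(A_0+\kappa H-\lambda I)$ converges, locally uniformly in $\lambda$, to a nonzero multiple of $\det(A_1-\lambda I)$. So $\dim\ker H$ eigenvalues converge to those of $A_1$, and the others leave every bounded set. All eigenvalues satisfy $|\operatorname{Im}\lambda|\le\|A_0\|$ and $\operatorname{Re}\lambda\ge-\|A_0\|$, so the real parts of those others tend to $+\infty$.

Now consider a linkage. By continuity, we may assume that its masses are positive rationals. Multiplying all masses, gains and $G_j$ by a common integer preserves $(r,\nu)$ and makes the masses integers. Give node $j$ unit mass, and tie $\mu_j-1$ new unit nodes rigidly to it. This also preserves $(r,\nu)$.

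Next, replace each tie by a gain $\kappa I$ and each constraint by a gain $\kappa uu^T$. Applying (3) to $A$ and to $L_g$ shows that $(r,\nu)$ is recovered as $\kappa\to\infty$. Finally, for fixed $\kappa$, add $\varepsilon I$ to the gain of every pair of nodes and to every $G_j$. With $g_j(x_j)=-G_jx_j$, the result satisfies the assumptions of Section 2.1, and its rates are continuous in $\varepsilon$. ∎

**Example.** Take an inhibited planar node $(x,y)$ of mass 1 and a node $(w,y)$ of mass 8, constrained to share the second coordinate. Join them by the gain $8I$, and let $G_1$ be skew-symmetric with entries $\mp b$. The dynamics are
$$
\dot x=8(w-x)+by,\qquad 9\dot y=-bx,\qquad \dot w=x-w .
$$
Clamping gives $\nu=1$. For $b^2=243$ the characteristic polynomial is $(s+3)^3$, so $r=3$. Networks of nine planar nodes can therefore contract almost three times as fast as their clamped versions.

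### 4.2 Sharpness for Scalar Gains

We use the partial-fraction synthesis of circuit theory (Foster, 1924). Let $m\ge3$ and $\tau=\tan(\pi/2m)$. Define real monic polynomials $P$ and $Q$, of degrees $m$ and $m-1$, by
$$
(s+1+i\tau)^m=P(s)+im\tau\,Q(s).
$$
Substituting $s+1=\tau\cot\phi$ with $0<\phi<\pi$ shows that $P$ vanishes where $\cos m\phi=0$ and $Q$ vanishes where $\sin m\phi=0$. Their roots thus interlace strictly, the largest root of $P$ is $0$, and the roots of $Q$ are $-\nu_j$, where
$$
\nu_j=1-\tau\cot(j\pi/m)>0,\qquad j=1,\dots,m-1 .
$$
By interlacing, there are numbers $\mu_j>0$ with
$$
\frac{P(s)}{sQ(s)}=1+\sum_{j=1}^{m-1}\frac{\mu_j\nu_j}{s+\nu_j}.
$$

Form a star whose inhibited center has mass 1 and whose leaves have masses $\mu_j$ and scalar gains $\mu_j\nu_j$. Identify $\mathbb R^n$ with $\mathbb C^{n/2}$, and let $G_1$ be multiplication by $im\tau$. Eliminating the leaves shows that the dynamics in each complex coordinate have characteristic polynomial $P+im\tau Q=(s+1+i\tau)^m$. Hence $r=1$ and $\nu=\nu_1=(1+\tau^2)/2$, so that
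$$
r/\nu=1+\cos(\pi/m)\to2 .
$$
Proposition 3 completes the proof of Theorem 3. ∎

### 4.3 Extremal Matrices

**Proposition 4.** *Let $q\ge1$ and $m\ge2q+1$. There are real $m\times m$ matrices $\hat L=\hat L^T\ge0$ and $\hat B=-\hat B^T$ such that*

1. *every eigenvalue of $\hat L+\hat B$ equals 1;*
2. *$\hat B$ has rank $2q$, and $\mathbb R^m=\ker\hat L\oplus\ker\hat B$;*
3. *some unit vector $v\in\ker\hat B$ satisfies $v^T\hat Lv=1/\Lambda_m$, where*
$$
\Lambda_m=\prod_{j=1}^q\frac{\sin^2(j\pi/m)}{\sin^2\big((j-\frac12)\pi/m\big)} .
$$

*Moreover, $\Lambda_m\to W(q)^2$ as $m\to\infty$.*

**Proof.** Put $a_j=2j\pi/m$, $b_j=(2j-1)\pi/m$, and
$$
\Phi(w)=\prod_{j=1}^q\frac{1-2w\cos a_j+w^2}{1-2w\cos b_j+w^2}=1+\sum_{k\ge1}t_kw^k .
$$
Partial fractions in the variable $w+1/w$ show that $t_k=\sum_jc_j\sin(kb_j)$ for real constants $c_j$. Use this formula to define $t_k$ for all integers $k$. Then
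$$
t_{-k}=-t_k,\qquad t_{k+m}=-t_k,\qquad t_{m-k}=t_k .
$$

Let $T$ be the lower triangular $m\times m$ matrix with unit diagonal and $T_{kl}=t_{k-l}$ for $k>l$. The matrix $T-T^T$ has entries $t_{k-l}$, so its rank is at most $2q$. The matrix $T_s$ is circulant, because $t_{m-k}=t_k$. Its eigenvalue at an $m$th root of unity $w$ is
$$
1+\tfrac12\sum_{k=1}^{m-1}t_kw^k=\Phi(w),
$$
where we used the identity $(1+w^m)(\Phi(w)-1)=\sum_{k=1}^{m-1}t_kw^k$. Now
$$
\Phi(e^{i\phi})=\prod_{j=1}^q\frac{\cos\phi-\cos a_j}{\cos\phi-\cos b_j}.
$$
At $\phi=2\pi l/m$, this vanishes for $l=\pm1,\dots,\pm q$ and is positive for the other residues $l$. Thus $T_s\ge0$ has rank $m-2q$, and $\Phi(1)=\Lambda_m$ is one of its eigenvalues.

Let $\hat L$ and $\hat B$ be the symmetric and skew-symmetric parts of $T^{-1}$. Claim 1 is immediate. By the congruences in the proof of Proposition 2, $\hat L\ge0$, $\dim\ker\hat L=2q$, and $\dim\ker\hat B\ge m-2q$. The two kernels intersect trivially, since $T^{-1}$ is invertible. This proves claim 2.

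If $u\in\ker\hat B$, then $\hat Lu=T^{-1}u=T^{-T}u$, and so $T_s\hat Lu=u$. Hence $\ker\hat B$ lies in the range of $T_s$, and the two spaces are equal by dimension. A unit eigenvector $v$ of $T_s$ for $\Lambda_m$ therefore lies in $\ker\hat B$, and $1=v^TT_s\hat Lv=\Lambda_m v^T\hat Lv$. This proves claim 3. The limit of $\Lambda_m$ follows factor by factor. ∎

### 4.4 Sharpness for Matrix Gains

It remains to turn these matrices into a linkage. The construction is in the spirit of the realization of quadratic energies by elastic structures (Camar-Eddine and Seppecher, 2003). Let $q=p\lfloor n/2\rfloor$.

*Step 1: Coordinates.* In a suitable orthonormal basis, $\hat B$ consists of $q$ skew-symmetric $2\times2$ blocks and a zero block. Divide the $q$ blocks into $p$ equal groups. If $n$ is odd, append to each group one new decoupled coordinate on which $\hat L=0$ and $\hat B=1$. All eigenvalues of $\hat L+\hat B$ still equal 1. On the resulting space $\mathbb R^d$,
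$$
\hat B=\sum_{j=1}^p\Pi_j^TG_j\Pi_j,\qquad (G_j)_s\ge0,
$$
where $\Pi_j:\mathbb R^d\to\mathbb R^n$ selects the $j$th group. The map $\Pi=(\Pi_1,\dots,\Pi_p)$ has kernel $\ker\hat B$, and it sends $\ker\hat L$ bijectively onto $\mathbb R^{np}$.

There is thus a linear map $U:\mathbb R^n\to\ker\hat L$ with $\Pi_jU=I$ for all $j$. With $S=(U^TU)^{1/2}$, replace $U$, $\Pi_j$ and $G_j$ by $US^{-1}$, $S\Pi_j$ and $S^{-1}G_jS^{-1}$. The properties above persist, and now $U^TU=I$.

Complete the columns of $U$ to an orthonormal eigenbasis of $\hat L$, using the columns of a matrix $V$ with eigenvalues $\sigma_1,\dots,\sigma_h\ge0$, where $h=d-n$. For $y=Uc+V\xi$,
$$
|y|^2=|c|^2+|\xi|^2,\qquad y^T\hat Ly=\sum_{l=1}^h\sigma_l\xi_l^2,\qquad \Pi_jy=c+\Pi_jV\xi. \tag{4}
$$

*Step 2: Constraints.* Begin with a hub node at position $c$. Add $h$ base nodes, each constrained to agree with the hub in coordinates $2,\dots,n$. Write their positions as $c+\xi_le_1$. We claim that, for any linear map $F:\mathbb R^h\to\mathbb R^n$, further nodes and constraints produce a new node at $c+F\xi$, while $(c,\xi)$ remain free coordinates on $\mathcal U$.

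Given a basis $u_1,\dots,u_n$ of $\mathbb R^n$ and existing nodes $x^{(1)},\dots,x^{(n)}$, not necessarily distinct, the constraints $u_k^T(x-x^{(k)})=0$ determine a new node $x$ uniquely. They do not restrict the old nodes. Describe each node by its displacement from the hub, and let $\ell,\ell',\ell_k$ denote linear forms in $\xi$. Three operations are available.

- A displacement $\ell a$ yields $\ell b$ whenever the vectors $a,b$ are independent. Choose $u_1^Ta=u_1^Tb=1$, and let $u_2,\dots,u_n$ span $b^\perp$. Take $x^{(1)}$ to be the given node and the other $x^{(k)}$ to be the hub. Since $n\ge2$, two such steps reach any $b\ne0$.
- Displacements $\ell_1e_1,\dots,\ell_ne_n$ yield $\sum_k\ell_ke_k$. Choose $u_k=e_k$.
- A displacement $\ell e_1+\ell'e_2$ yields $(\ell+\ell')e_1$. Use $u_1=e_1+e_2$ with the given node, and $u_k=e_k$ with the hub for $k\ge2$.

These operations scale and add linear forms and assemble them into vectors, which proves the claim.

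*Step 3: Masses and gains.* Create $p$ inhibited nodes at $c+\Pi_jV\xi$, carrying the matrices $G_j$. Create $2h$ nodes of mass $1/(2h)$ at $c\pm\sqrt h\,\xi_le_1$, and give all other nodes zero mass. Join the hub to the $l$th base node by the gain $\sigma_lI$.

The mass form is then $|c|^2+|\xi|^2$, and the Laplacian form is $\sum_l\sigma_l\xi_l^2$. By (4), the linkage reproduces $\hat L+\hat B$, and clamping restricts it to $\ker\hat B$. Proposition 4 gives $r=1$ and $0<\nu\le1/\Lambda_m$. Applying Proposition 3 and letting $m\to\infty$ completes the proof of Theorem 2. ∎

## 5. Application to Rhythmic DMPs

### 5.1 Coupling Needed to Stop

We now restore the oscillators. Consider Andronov-Hopf canonical systems $z_j\in\mathbb C$ with scalar gains,
$$
\dot z_j=(\gamma+i\omega-\rho|z_j|^2)z_j+\sum_lk_{jl}(z_l-z_j)+g_j(z_j), \tag{5}
$$
where $\gamma,\rho>0$, $\omega\ne0$, and $g_j=0$ for $j>p$. Call an inhibitor *equivariant* if $g_j(e^{i\phi}z)=e^{i\phi}g_j(z)$ for all real $\phi$. It then vanishes at the origin, where its derivative is multiplication by some $-\beta_j$ with $\operatorname{Re}\beta_j>0$.

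If $\gamma<\nu$, the inhibitors $g_j(z)=-\alpha z$ with large real $\alpha$ make (5) contracting in the identity metric. This is the usual pinning condition (Liu et al., 2018). The next result is a converse that allows every metric.

**Theorem 4.** *Suppose that the inhibitors in (5) are equivariant. Let $p_+$ and $p_-$ count those with $\operatorname{Im}\beta_j>0$ and $\operatorname{Im}\beta_j<0$. If (5) has a locally exponentially stable equilibrium, then*
$$
\gamma<W(p_+)W(p_-)\,\nu .
$$
*In particular, $\gamma<2\nu$ is necessary when $p=1$, and this constant cannot be lowered.*

**Proof.** A nonzero equilibrium lies on a circle of equilibria, so the stable equilibrium must be the origin. The linearization there is $(\gamma+i\omega)I-A$, with $A=L_0+\operatorname{diag}(\beta_1,\dots,\beta_p,0,\dots,0)$. The origin is locally exponentially stable exactly when $\gamma<r(A)$. Proposition 2 gives the bound. Theorem 3 with $n=2$, using the complex-linear inhibitors of Section 4.2, gives sharpness. ∎

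One equivariant inhibitor can therefore save at most half of the coupling strength that a clamp at the origin requires. If $p$ such inhibitors all rotate in the same sense, the factor saved is at most $W(p)\sim\sqrt{\pi p}$.

**Remark 3.** Some networks gain nothing. Consider uniform all-to-all scalar coupling with one inhibited node, as in the MIT Cheetah experiments of Wensing and Slotine (2016). On states that agree at all uninhibited nodes, $L_0+\beta e_1e_1^T$ reduces in an orthonormal basis to a $2\times2$ matrix. Its second diagonal entry is $\nu$, and its off-diagonal entries are equal, real and nonzero. Its eigenvalues thus satisfy $(\lambda_1-\nu)(\lambda_2-\nu)<0$. They cannot both have real part above $\nu$, so $r\le\nu$.

### 5.2 Stopping a Network That a Clamp at the Origin Cannot Stop

The sharpness in Theorem 4 concerns local stability. A global advantage appears already with three oscillators.

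**Proposition 5.** *Let (5) be a path of three nodes with gains $0<k_1<k_2$, inhibited at the middle node, so that $\nu=k_1$.*

*(a) If $\gamma>\nu$, a nonconstant periodic solution persists under every inhibitor $-\alpha z$ with $\alpha>0$, and under clamping of the middle node to the origin.*

*(b) There are an inhibitor $-\beta z$ and a number $\gamma_1>\nu$ such that the origin is globally exponentially stable for all $\gamma<\gamma_1$.*

**Proof.** (a) Let $A=L_0+\alpha e_1e_1^T$, or $A=L_g$ for the clamp. Since $\lambda_{\min}(A)<\gamma$, the function $\frac12u^T(A-\gamma I)u+\frac\rho4\sum_ju_j^4$ has a nonzero real minimizer $u$. Then $e^{i\omega t}u$ is a solution.

(b) First take $A=L_0+ib\,e_1e_1^T$, with the middle node listed first. Its eigenvalues solve
$$
ib+k_1+k_2-\lambda-\frac{k_1^2}{k_1-\lambda}-\frac{k_2^2}{k_2-\lambda}=0,
$$
and its eigenvectors are $\big(1,\,k_1/(k_1-\lambda),\,k_2/(k_2-\lambda)\big)$. As $b\to\infty$, the eigenvalues are $ib+k_1+k_2+o(1)$, $k_1+o(1)$ and $k_2+o(1)$. A suitably normalized eigenvector matrix $V$ therefore tends to $I$. For the eigenvalue near $k_1$,
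$$
\operatorname{Re}\frac{k_1^2}{k_1-\lambda}\to k_2-\frac{k_2^2}{k_2-k_1}<0,
$$
so $\operatorname{Re}\lambda>k_1$ for large $b$.

Fix $b$ so that the eigenvalues are simple, $r(A)>k_1$, and $M=(VV^*)^{-1}$ satisfies $\|M-I\|<1/3$. These properties persist for $\beta=\varepsilon+ib$ with small $\varepsilon>0$. For the vector $\psi(z)$ with entries $|z_j|^2z_j$,
$$
\operatorname{Re}\,z^*M\psi(z)\ge\sum_j|z_j|^4-\|M-I\|\,|z|^4\ge0 .
$$
Hence $\frac{d}{dt}z^*Mz\le2(\gamma-r(A))\,z^*Mz$ along (5). Take $\gamma_1=r(A)$. ∎

## 6. Discussion

Under symmetric coupling, the grounded Laplacian limits the contraction rate of sparse inhibition only up to a factor. That factor is set by the number of planes in which the inhibitors rotate, and it is independent of the size of the network. The speedup cannot be seen in the identity metric, although every inhibitor is contracting in that metric.

The extremal networks of Section 4 use widely separated gains and nearly repeated eigenvalues. They establish the constants, but we make no claim that they are robust designs. For scalar gains and several inhibited nodes, the upper bounds remain valid, and we do not know whether they are sharp.

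Two questions remain for the oscillators themselves. First, we do not know whether the factor 2 in Theorem 4 can be approached with global stability. Second, Theorem 4 does not cover inhibitors that pull toward a point on the limit cycle, such as the one used on the Cheetah. Theorems 2 and 3 still bound the rate of their inhibition fields, but an equilibrium away from the origin also receives damping from the cubic terms in (5).

## Appendix A. Proof of Theorem 1

Write $T=R+iX$, with $R=T_s>0$ and $X$ Hermitian. For real $t$, let $E(t)$ be the orthogonal projection onto the negative spectral subspace of $R+tX$. It vanishes for $t$ near $0$. Since $tX$ is negative definite on the range of $E(t)$,
$$
\operatorname{rank}E(t)\le q_+\quad(t<0),\qquad \operatorname{rank}E(t)\le q_-\quad(t>0). \tag{A.1}
$$

The proof expresses $\log T-\log R$ through these projections and then tests it against a triangular matrix. The first step is a complex counterpart of the operator layer cake formula of Cheng and Liu (2025); see also Frenkel (2023) and Gesztesy et al. (1999). The second step follows the way Gohberg and Krein (1970) estimate Volterra operators through the triangular truncation of a rank-one operator. Here that estimate is applied at each $t$ separately, with a rank-one correction depending on $t$. This is what produces the Wallis factors.

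### A.1 A Formula for the Logarithm

**Proposition 6.** *With principal logarithms,*
$$
\log(R+iX)-\log R=\int_{-\infty}^{\infty}\frac{E(t)}{|t|\,(1+it)}\,dt. \tag{A.2}
$$

**Proof.** Let $D$ consist of all nonreal $c$ and all real $c$ with $R+cX>0$. For $c\in D$, the matrix $R+cX$ has no eigenvalue in $(-\infty,0]$. Indeed, if $c$ is nonreal, a unit eigenvector $u$ with real eigenvalue satisfies $u^*Xu=0$, and the eigenvalue is then $u^*Ru>0$. Hence $h(c)=\log(R+cX)$ is analytic on $D$.

By Rellich's theorem (Kato, 1976, §II.6), in a complex neighborhood of any real $t_0$,
$$
R+cX=U(c)\operatorname{diag}(\zeta_j(c))\,U(c)^{-1},
$$
where $U$ and the $\zeta_j$ are analytic, and $U$ is unitary for real $c$. No $\zeta_j$ vanishes identically, because $\det(R+cX)$ is a nonzero polynomial. Thus $h$ grows at most logarithmically near the finitely many real zeros of this polynomial. The same argument applied to $X+R/c$ near $1/c=0$ gives $h(c)=O(\log|c|)$ at infinity.

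Suppose that $t$ is real and $\zeta_j(t)<0$, with unit eigenvector $u=U(t)e_j$. Then
$$
t\,\zeta_j'(t)=t\,u^*Xu=\zeta_j(t)-u^*Ru<0 .
$$
For small $\varepsilon>0$, the imaginary part of $\zeta_j(t+i\varepsilon)$ therefore has sign $-\operatorname{sgn}t$. Whenever $R+tX$ is invertible, it follows that
$$
h(t+i0)-h(t-i0)=-2\pi i\operatorname{sgn}(t)\,E(t).
$$

Apply the residue theorem on $D$ to $h(c)\big(\frac1{c-i}-\frac1c\big)$. By the growth bounds, large circles and small circles around the real zeros contribute nothing in the limit. We obtain
$$
2\pi i\,\big(h(i)-h(0)\big)=\int_{-\infty}^\infty\big(h(t+i0)-h(t-i0)\big)\frac{i\,dt}{t(t-i)},
$$
which is (A.2). ∎

### A.2 A Bound for Each Projection

**Proposition 7.** *Let $v$ be a unit vector with nonnegative entries, and let $H$ be the Hermitian matrix $H_{jk}=i\operatorname{sgn}(j-k)v_jv_k$. For $0<\theta<\pi/2$ and every orthogonal projection $E$ of rank at most $q$,*
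$$
\operatorname{tr}\big(E\,(\pm H-\cot\theta\;vv^T)\big)\le\sum_{j=1}^q\frac1{\pi j-\theta}.
$$

**Proof.** The matrices for the two signs are complex conjugates and have the same spectrum, so it suffices to treat the plus sign. Consider the compact self-adjoint operator on $L^2[0,1]$ given by
$$
(\mathcal H\varphi)(x)=\int_0^1\big(i\operatorname{sgn}(x-y)-\cot\theta\big)\varphi(y)\,dy .
$$
Divide $[0,1]$ into consecutive intervals $I_j$ of lengths $v_j^2$. The functions $\mathbf 1_{I_j}/v_j$ with $v_j>0$ are orthonormal. The compression of $\mathcal H$ to their span is $H-\cot\theta\,vv^T$, apart from the zero rows and columns where $v_j=0$.

An eigenfunction of $\mathcal H$ with eigenvalue $\sigma\ne0$ satisfies
$$
\sigma\varphi'=2i\varphi,\qquad \sigma\varphi(0)=-(\cot\theta+i)\int_0^1\varphi,\qquad \sigma\varphi(1)=-(\cot\theta-i)\int_0^1\varphi .
$$
So $\varphi$ is a multiple of $e^{2ix/\sigma}$, and $e^{2i/\sigma}=e^{-2i\theta}$. The positive eigenvalues of $\mathcal H$ are thus simple and lie among the numbers $1/(\pi j-\theta)$, $j\ge1$.

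By the min-max principle, the $j$th largest eigenvalue of $H-\cot\theta\,vv^T$ is at most $1/(\pi j-\theta)$. By Ky Fan's principle (Bhatia, 1997), the trace of a Hermitian matrix against an orthogonal projection of rank $k$ is at most the sum of its $k$ largest eigenvalues. The claim follows. ∎

### A.3 Completing the Proof

Choose an orthonormal basis in which $T$ is upper triangular, with diagonal entries $\lambda_j$. Let $v$ be a unit eigenvector of $R$ for $\lambda_{\max}(R)$. After changing the phases of the basis vectors, all $v_j\ge0$. With $H$ as in Proposition 7, put
$$
\Gamma=vv^T+iH,\qquad\text{so that}\qquad \Gamma_{jk}=\big(1+\operatorname{sgn}(k-j)\big)v_jv_k .
$$
Both $\Gamma$ and $\log T$ are upper triangular. Hence
$$
\operatorname{Re}\operatorname{tr}(\Gamma\log T)=\sum_jv_j^2\log|\lambda_j|\le\log\operatorname{spr}(T).
$$
Since $H$ and $\log R$ are Hermitian,
$$
\operatorname{Re}\operatorname{tr}(\Gamma\log R)=v^T(\log R)v=\log\lambda_{\max}(R).
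$$

Multiply (A.2) by $\Gamma$ and take the real part of the trace. This gives
$$
\log\frac{\lambda_{\max}(R)}{\operatorname{spr}(T)}\le\int_{-\infty}^\infty\operatorname{tr}\Big(E(t)\Big(-\operatorname{sgn}(t)H-\frac{vv^T}{|t|}\Big)\Big)\frac{dt}{1+t^2}.
$$
On each half-line, substitute $\theta=\arctan|t|$ and apply Proposition 7 with the rank bounds (A.1). Since
$$
\int_0^{\pi/2}\frac{d\theta}{\pi j-\theta}=\log\frac{2j}{2j-1},
$$
the negative half-line contributes at most $\log W(q_+)$, and the positive half-line at most $\log W(q_-)$. This proves Theorem 1. ∎
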